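# Implementing the ADMM at the Speed of Its Exact Version: Instance-Wise Rates and Safe-Guard Numbers for LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the alternating direction method of multipliers (ADMM) is applied to a big LASSO dataset, every iteration contains a huge linear system. Yue, Yang, Wang and Yuan bounded the number of inner steps that guarantees convergence. We ask how many inner steps preserve the speed of the exact ADMM on the very problem being solved. We treat least squares plus a closed convex regularizer, split by the constraint $x=y$. Speed is measured by the number $N_{\rm ex}$ of iterations that halve the distance to the solution set from every start within a given distance of it. On every solvable instance and for every fixed penalty $\beta$, we prove

$$\max\Big\{\frac{\beta}{4\mu},\ \frac12+\frac{\sigma_{s+1}^2}{2\beta}\Big\}\le N_{\rm ex}\le128\Big(1+\frac{\beta}{\mu}+\frac{\sigma_1^2}{\beta}\Big).$$

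Here $\mu$ is the quadratic growth modulus of the objective, $\sigma_i$ are the singular values of the data matrix, and, for LASSO, $s$ is the number of active features. Neither strong convexity nor uniqueness is assumed. The upper bound persists when the linear solve is replaced by one warm-started Richardson step. With Halpern anchoring, at most $\sigma_1/\sigma_{s+1}$ Richardson steps per iteration give a halving time within an absolute constant of $N_{\rm ex}$. In the worst case, no deterministic method based on matrix-vector products improves the order of the resulting cost. For $p\times n$ Gaussian designs with $n\ge4p$ and a regularization parameter in a sparse regime, $N_{\rm ex}$ has the exact order $\beta+n/(p\beta)$.

**Keywords:** Convex programming; Alternating direction method of multipliers; Big data; LASSO; Inexact subproblems; Quadratic growth; Lower bounds

## 1 Introduction

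We consider the convex program

$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+g(x),\qquad f(x)=\tfrac12\|Qx-q\|^2, \tag{1.1}$$

where $0\ne Q\in\mathbb R^{p\times n}$ and $g$ is closed, proper and convex. The solution set $X^\star$ is assumed nonempty, and $F^\star$ is the optimal value. The main example is the LASSO, $g=\tau\|\cdot\|_1$ with $\tau>0$. Unmarked norms are Euclidean or spectral. The singular values of $Q$ are $\sigma_1\ge\sigma_2\ge\cdots$, continued by zeros.

With the splitting $x=y$ and a fixed penalty $\beta>0$, the ADMM reads

$$\begin{cases}x^{k+1}=\operatorname{prox}_{f/\beta}(y^k+\lambda^k/\beta),\\ y^{k+1}=\operatorname{prox}_{g/\beta}(x^{k+1}-\lambda^k/\beta),\\ \lambda^{k+1}=\lambda^k-\beta(x^{k+1}-y^{k+1}).\end{cases} \tag{1.2}$$

Put $h^k=Q^Tq+\beta y^k+\lambda^k$. The Woodbury identity turns the first step into

$$\hat H\eta^{k+1}=Qh^k/\beta,\qquad x^{k+1}=(h^k-Q^T\eta^{k+1})/\beta,\qquad \hat H:=I+QQ^T/\beta. \tag{1.3}$$

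For big datasets even this $p\times p$ system must be solved iteratively. Yue, Yang, Wang and Yuan [25] proved convergence when its warm-started residual is reduced by a suitable fixed factor. Their safe-guard number of conjugate gradient (CG) steps is $O(\sqrt\kappa\log(2\kappa))$, where

$$\kappa:=\|\hat H\|=1+\sigma_1^2/\beta .$$

Their experiments suggest that much more is true. On their synthetic datasets the safe-guard numbers range from 12 to 26, yet fewer than 1.4 inner steps on average give nearly the iteration count of the exact ADMM.

This raises the question of how much inner work is needed to keep the speed of the exact ADMM on a given dataset. Worst-case rates over a problem class cannot answer it, because the exact ADMM might be much faster on that dataset. We need upper and lower bounds that hold instance by instance. They involve three quantities.

*The halving time.* Let $z^k=y^k-\lambda^k/\beta$. For $k\ge1$,

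$$y^k=\operatorname{prox}_{g/\beta}(z^k),\qquad \lambda^k=\beta(y^k-z^k). \tag{1.4}$$

We assume (1.4) also for $k=0$, which holds for the zero start of LASSO. Then (1.2) is the Douglas–Rachford iteration $z^{k+1}=\mathcal T(z^k)$; see [10]. The vectors $\eta^\star=Qx^\star$ and $\lambda^\star=Q^T(\eta^\star-q)$ do not depend on $x^\star\in X^\star$, and the fixed points of $\mathcal T$ form the set $Z^\star=X^\star-\lambda^\star/\beta$. We write $d(z)=\operatorname{dist}(z,Z^\star)$. By monotonicity of $\partial g$, this is within a factor $\sqrt2$ of the primal-dual error $(\operatorname{dist}(y,X^\star)^2+\|\lambda-\lambda^\star\|^2/\beta^2)^{1/2}$. Fix any radius $R>0$ and define

$$N_{\rm ex}:=\inf\big\{k\ge1:\ d(\mathcal T^kz)\le d(z)/2\ \text{ whenever }d(z)\le R\big\}.$$

*The growth modulus.* Let

$$\mu:=\inf\Big\{\frac{2(F(x)-F^\star)}{\operatorname{dist}(x,X^\star)^2}:\ 0<\operatorname{dist}(x,X^\star)\le R\Big\}\in[0,\infty].$$

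It is independent of $\beta$. It is positive for every LASSO problem and every $R$ [5].

*The sparsity.* Let $s$ be an integer with the following property: for some $x^\star\in X^\star$ and some subspace $\mathcal V$ of codimension $s$,

$$-\lambda^\star+w\in\partial g(x^\star)\quad\text{for all sufficiently small }w\in\mathcal V. \tag{1.5}$$

The value $s=n$ is always allowed. For LASSO we take $S=\{i:|\lambda_i^\star|=\tau\}$, $s=|S|$ and $\mathcal V=\{w:w_S=0\}$. Under strict complementarity, $s$ is the number of nonzero coefficients. Define

$$\varrho:=\Big(\frac{\beta+\sigma_1^2}{\beta+\sigma_{s+1}^2}\Big)^{1/2}\le\min\Big\{\sqrt\kappa,\ \frac{\sigma_1}{\sigma_{s+1}}\Big\}.$$

Our findings are as follows. For the inexact methods, distances also include the error of the warm start $\eta$; see (2.2).

1. **The speed of the exact ADMM** (Theorems 3.3 and 4.1). On every instance of (1.1),
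$$\max\Big\{\frac{\beta}{4\mu},\frac{\kappa}{2\varrho^2}\Big\}\le N_{\rm ex}\le128\Big(\kappa+\frac\beta\mu\Big). \tag{1.6}$$
If $0<\mu<\infty$, the choice $\beta=\sigma_1\sqrt\mu$ gives the accelerated order $1+\sigma_1/\sqrt\mu$. No fixed penalty gives less than $\sigma_{s+1}/\sqrt{8\mu}$.

2. **One inner step** (Corollary 4.2). With one Richardson step per iteration and no other change, the halving time is at most $768\varrho^2N_{\rm ex}$.

3. **The safe-guard number** (Theorem 5.2). With anchoring, $\lfloor\varrho\rfloor$ Richardson steps give a halving time of at most $192N_{\rm ex}$. If the $s$ leading singular pairs are available, one preconditioned step gives $48N_{\rm ex}$.

4. **Optimality** (Theorem 5.3). The resulting order $\varrho N_{\rm ex}\log(1/\varepsilon)$ of matrix-vector products is worst-case optimal among deterministic algorithms, already for LASSO.

Thus the cost of giving up exact solves depends on the spread of the first $s+1$ singular values only. Any ill-conditioning further down the spectrum already slows the exact ADMM enough to cover the error of a crude inner solver.

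Let us relate this to earlier work. Convergence under summable or relative errors is treated in [1, 10, 11, 25], and convergence with a fixed number of inner steps in [6, 17]. Low-rank preconditioning is used in [27]. These works do not compare the inexact and exact methods on an individual instance. Our one-step scheme is a form of the primal-dual hybrid gradient method [7], and its representation as an exact splitting method comes from [6, 22].

For strongly convex $f$, the accelerated rate and its worst-case tightness are known [14, 21], but this hypothesis fails when $p<n$. Local spectral analyses appear in [4, 8]. Global linear convergence follows from error bounds [12, 15, 24], and such conditions are also necessary [26]. The standard argument turns a bound $d(z)\le C\|z-\mathcal Tz\|$ into a halving time of order $C^2$. For the Gaussian designs of Section 6 with $\beta=\sqrt{n/p}$, this gives at best the order $n/p$, whereas the true order is $\sqrt{n/p}$.

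Restarted accelerated gradient methods [19] and heavy-ball methods [2] attain the order $\sigma_1/\sqrt\mu$ under quadratic growth. To our knowledge, it is new that the unmodified ADMM does so, and that on no instance can it beat this order by more than $O(\sigma_1/\sigma_{s+1})$.

Section 2 presents the algorithms. Sections 3 and 4 prove the upper and lower bounds in (1.6). Section 5 determines the safe-guard numbers, Section 6 treats two classes of big datasets, and Section 7 concludes.

## 2 Algorithm

We replace the solve in (1.3) by a warm-started linear iteration.

---

**Algorithm 1** ADMM with a linear inner solver

**Require:** $(z^0,\eta^0)$, $\beta>0$ and a symmetric matrix $M\succeq\hat H$.

For $k=0,1,\dots$:

1. Compute $y^k,\lambda^k$ by (1.4), and $h^k=Q^Tq+\beta y^k+\lambda^k$.
2. Set $\eta^{k+1}=\eta^k+M^{-1}e_k(\eta^k)$, where $e_k(\eta):=Qh^k/\beta-\hat H\eta$.
3. Set $x^{k+1}=(h^k-Q^T\eta^{k+1})/\beta$ and $z^{k+1}=x^{k+1}-\lambda^k/\beta$.

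---

We write $P=M-\hat H\succeq0$. The case $P=0$ is the exact ADMM. Our main choice for Step 2 is to start from $\eta^k$ and take $m\ge1$ Richardson steps

$$\eta\leftarrow\eta+e_k(\eta)/t_j,\qquad t_j=\kappa\sin^2\frac{j\pi}{m+1},\qquad j=1,\dots,m. \tag{2.1}$$

If $Q^T\eta$ is stored, an iteration then costs $m$ products with $Q$ and $m$ with $Q^T$. For $m=1$ we have $M=\kappa I$, and we call this the *one-step ADMM*.

**Lemma 2.1.** *The steps (2.1) realize Step 2 with a matrix $M$ satisfying $0\preceq P\preceq\pi^2\kappa(m+1)^{-2}I$.*

*Proof.* Put $\nu=m+1$ and $t=\kappa\sin^2\theta$ with $0<\theta\le\pi/2$. The residual polynomial of (2.1) is the normalized Fejér kernel

$$r(t)=\prod_{j=1}^m\Big(1-\frac t{t_j}\Big)=\frac{\sin^2\nu\theta}{\nu^2\sin^2\theta}\in[0,1).$$

Hence $M=\hat H(I-r(\hat H))^{-1}$, and an eigenvalue $t$ of $\hat H$ gives the eigenvalue $tr(t)/(1-r(t))\ge0$ of $P$. Suppose $r(t)\ne0$. By the identity $\nu^2\csc^2\nu\theta=\sum_{j=0}^{m}\csc^2(\theta+j\pi/\nu)$, this eigenvalue equals

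$$\kappa\Big/\sum_{j=1}^m\csc^2(\theta+j\pi/\nu).$$

One of these $m$ angles is within $\pi/\nu$ of $\pi$, so the sum is at least $\nu^2/\pi^2$. □

We measure the state of Algorithm 1 by

$$\tilde d(z,\eta):=\Big(d(z)^2+\tfrac1\beta(\eta-\eta^\star)^TP(\eta-\eta^\star)\Big)^{1/2}. \tag{2.2}$$

Its halving time $N_M$ is defined like $N_{\rm ex}$, with $\tilde d$ in place of $d$. For the one-step ADMM we write $N_1$.

The next lemma is the lifting of [6, 22]. In our setting it says that inexactness amounts to adding features whose coefficients are forced to vanish.

**Lemma 2.2.** *Let $W=(\beta P)^{1/2}$ and $\tilde Q=[Q\ \ W]$. Let $\tilde g(y,y')=g(y)$ if $y'=0$, and $+\infty$ otherwise. Then*

$$\tilde z^k:=\big(z^k,\ W(q-\eta^k)/\beta\big)$$

*is a trajectory of the exact ADMM map $\tilde{\mathcal T}$ of $(\tilde Q,q,\tilde g)$, and $\eta^{k+1}$ solves its system (1.3). This problem has growth modulus $\mu$ and satisfies $1+\|\tilde Q\|^2/\beta=\|M\|$. The distance of $\tilde z^k$ to its fixed points is $\tilde d(z^k,\eta^k)$.*

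*Proof.* We have $I+\tilde Q\tilde Q^T/\beta=M$. In the new block, (1.4) gives $y'=0$ and $\lambda'=W(\eta^k-q)$, so $h'=W\eta^k$. The lifted system is therefore $M\eta^{k+1}=Qh^k/\beta+P\eta^k$, which is Step 2. The new block of the next state is

$$(h'-W\eta^{k+1}-\lambda')/\beta=W(q-\eta^{k+1})/\beta.$$

The lifted objective equals $F$ on $\mathbb R^n\times\{0\}$ and is infinite elsewhere. So $\mu$ is unchanged, and the fixed points form $Z^\star\times\{W(q-\eta^\star)/\beta\}$. □

## 3 Convergence analysis

### 3.1 Preliminaries

Replace $(Q,q,\eta,g,\lambda,\beta)$ by $(Q/\sqrt\beta,q/\sqrt\beta,\eta/\sqrt\beta,g/\beta,\lambda/\beta,1)$. This leaves $x,y,z,M,\kappa,\varrho,\beta/\mu,d$ and $\tilde d$ unchanged. **In all proofs of Sections 3–5 we therefore take $\beta=1$.** We write $L=\sigma_1^2/\beta=\kappa-1$.

We use one algebraic fact repeatedly. Suppose that vectors satisfy

$$\zeta=y+w,\qquad \zeta^+=x+w=y-v. \tag{3.1}$$

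Then $\zeta-\zeta^+=v+w$. Using $\zeta^+=x+w$ against $v$ and $\zeta^+=y-v$ against $w$, we get, for every $a$,

$$\langle\zeta-\zeta^+,\zeta^+-a\rangle=\langle v,x-a\rangle+\langle w,y-a\rangle. \tag{3.2}$$

Consequently,

$$\|\zeta^+-a\|^2\le\|\zeta-a\|^2+2\langle v,a-x\rangle+2\langle w,a-y\rangle. \tag{3.3}$$

An exact ADMM step satisfies (3.1) with $(\zeta,\zeta^+,x,y,v,w)=(z^k,z^{k+1},x^{k+1},y^k,\nabla f(x^{k+1}),-\lambda^k)$. We write $\mathcal T_q$ when the dependence on the data vector matters.

**Lemma 3.1.** *Let $\beta=1$. For $i=1,2$, let $z_i^+=\mathcal T_{q_i}(z_i)$, and let $x_i$ solve the $x$-subproblem of that step. Write $\delta z=z_1-z_2$, and similarly for the other variables. Then*

$$\langle\delta z-\delta z^+,\delta z^+\rangle\ge\langle Q\,\delta x-\delta q,\ Q\,\delta x\rangle, \tag{3.4}$$

$$\|\delta z^+\|^2\le\|\delta z\|^2+\tfrac12\|\delta q\|^2. \tag{3.5}$$

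*In particular, every $\mathcal T_q$ is nonexpansive.*

*Proof.* The relations (3.1) are linear, so they hold for the differences. We have $\delta v=Q^T(Q\delta x-\delta q)$, and $\langle\delta w,\delta y\rangle\ge0$ by monotonicity of $\partial g$. Now use (3.2) and (3.3) with $a=0$, and note that the right side of (3.4) is at least $-\|\delta q\|^2/4$. □

To follow a single trajectory, we remove the linear terms at the solution. Set

$$\phi(x)=f(x)-f(x^\star)-\langle\lambda^\star,x-x^\star\rangle,\qquad \psi(y)=g(y)-g(x^\star)+\langle\lambda^\star,y-x^\star\rangle.$$

Both functions are convex and nonnegative, and $\phi+\psi=F-F^\star$. So both vanish on $X^\star$. Put

$$\zeta^k=z^k+\lambda^\star,\qquad v^k=\nabla\phi(x^{k+1}),\qquad w^k=\lambda^\star-\lambda^k\in\partial\psi(y^k).$$

Then $(\zeta^k,\zeta^{k+1},x^{k+1},y^k,v^k,w^k)$ satisfies (3.1). Moreover,

$$d_k:=d(z^k)=\operatorname{dist}(\zeta^k,X^\star),\qquad y^k-x^{k+1}=\zeta^k-\zeta^{k+1}. \tag{3.6}$$

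The sequence $d_k$ is nonincreasing by Lemma 3.1.

### 3.2 The last iterate and the average

The average of the iterates is nearly optimal, but this alone says nothing about the last iterate, which could circle around the average. The next proposition shows that, after order $L$ iterations, the last iterate can be far from the average only if $d_k$ has already dropped. Its proof uses past iterates as test points, a device known from the analysis of subgradient methods [23].

**Proposition 3.2.** *Let $\beta=1$ and $K\ge1$. For the exact ADMM, put*

$$\bar y=\frac1K\sum_{k=0}^{K-1}y^k,\qquad \Delta=d_0^2-d_K^2+\frac{5L}{K}d_0^2.$$

*Then $\operatorname{dist}(\bar y,X^\star)\le d_0$, and*

$$\|\zeta^K-\bar y\|^2\le\Delta,\qquad F(\bar y)-F^\star\le\Delta/K. \tag{3.7}$$

*Proof.* Let $x^\star$ be the solution nearest to $\zeta^0$. Define

$$G_k=\phi(x^{k+1})+\psi(y^k)\ge0,\qquad G=\sum_{k<K}G_k,\qquad V=\sum_{k<K}\|v^k\|^2.$$

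The function $\phi$ is convex with $L$-Lipschitz gradient, and it attains its minimum $0$ at $x^\star$. Hence

$$\langle v^k,x^{k+1}-x^\star\rangle\ge\phi(x^{k+1})+\|v^k\|^2/(2L).$$

Also $\langle w^k,y^k-x^\star\rangle\ge\psi(y^k)$. Summing (3.3) with $a=x^\star$ gives $\|\zeta^k-x^\star\|\le d_0$ for all $k$, and

$$2G+V/L\le d_0^2-d_K^2,\qquad \|\zeta^k-\zeta^0\|\le2d_0. \tag{3.8}$$

Since $y^k=\operatorname{prox}_\psi(\zeta^k)$ and $x^\star=\operatorname{prox}_\psi(x^\star)$, we have $\|y^k-x^\star\|\le d_0$. Thus $\operatorname{dist}(\bar y,X^\star)\le d_0$.

Now fix $j<K$. For $i>j$, convexity and (3.6) give

$$\begin{aligned}\langle v^i,y^j-x^{i+1}\rangle+\langle w^i,y^j-y^i\rangle&=\langle v^i,x^{j+1}-x^{i+1}\rangle+\langle w^i,y^j-y^i\rangle+\langle v^i,\zeta^j-\zeta^{j+1}\rangle\\&\le G_j-G_i+\langle v^i,\zeta^j-\zeta^{j+1}\rangle.\end{aligned}$$

Sum (3.3) with $a=y^j$ over $i=j+1,\dots,K-1$. Because $\zeta^{j+1}-y^j=-v^j$, we obtain

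$$\|\zeta^K-y^j\|^2\le\|v^j\|^2+2KG_j+2\sum_{i=j+1}^{K-1}\langle v^i,\zeta^j-\zeta^{j+1}\rangle.$$

When we average over $j$, the last term telescopes for each $i$. Jensen's inequality and (3.8) yield

$$\begin{aligned}\|\zeta^K-\bar y\|^2&\le\frac VK+2G+\frac2K\sum_{i<K}\langle v^i,\zeta^0-\zeta^i\rangle\\&\le\frac VK+2G+4d_0\sqrt{V/K}\\&\le\frac VK+2G+\frac VL+\frac{4L}Kd_0^2\ \le\ \Delta.\end{aligned}$$

The last step uses (3.8) and its consequence $V\le Ld_0^2$.

Finally, let $\bar x=K^{-1}\sum_{k<K}x^{k+1}$. By (3.6) and (3.8), $\|\bar y-\bar x\|\le2d_0/K$. The descent lemma and $\|\nabla\phi\|^2\le2L\phi$ give $\phi(\bar y)\le2\phi(\bar x)+L\|\bar y-\bar x\|^2$. Therefore

$$F(\bar y)-F^\star\le\frac{2G}K+\frac{4Ld_0^2}{K^2}\le\frac\Delta K.\qquad\square$$

### 3.3 Convergence

**Theorem 3.3.** *For every instance of (1.1), all $\beta,R>0$ and every symmetric $M\succeq\hat H$,*

$$N_M\le128\big(\|M\|+\beta/\mu\big).$$

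*In particular, both $N_{\rm ex}$ and $N_1$ are at most $128(\kappa+\beta/\mu)$.*

*Proof.* By Lemma 2.2 it suffices to treat the exact ADMM. We may assume $\mu>0$. Let $d_0\le R$ and $K=\lceil32\max\{L,1/\mu\}\rceil$. Proposition 3.2 and the definition of $\mu$ give

$$\operatorname{dist}(\bar y,X^\star)^2\le\frac{2\Delta}{\mu K}\le\frac\Delta{16}.$$

Hence $d_K\le\|\zeta^K-\bar y\|+\operatorname{dist}(\bar y,X^\star)\le\frac54\sqrt\Delta$. Since $\Delta\le\frac{37}{32}d_0^2-d_K^2$, it follows that

$$d_K^2\le\frac{25}{41}\cdot\frac{37}{32}\,d_0^2\le2^{-1/2}d_0^2.$$

Four repetitions give $d_{4K}\le d_0/2$, and $4K\le128(1+L+1/\mu)$. □

### 3.4 More discussions

**Remark 3.4.** For the exact ADMM, Proposition 3.2 and Theorem 3.3 use only that $f$ is convex with a Lipschitz gradient. They hold for every such loss, with $\sigma_1^2$ replaced by the Lipschitz constant.

**Remark 3.5.** The extra term in (2.2) can be controlled at the start. From $y^0$, $j\ge1$ steps of FISTA produce a point $\hat y$ with $F(\hat y)-F^\star\le2\sigma_1^2\operatorname{dist}(y^0,X^\star)^2/(j+1)^2$ [3, Theorem 4.4]. Take $\eta^0=Q\hat y$. Since $\frac12\|\eta^0-\eta^\star\|^2\le F(\hat y)-F^\star$, we get

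$$\tilde d(z^0,\eta^0)\le\sqrt2\,d(z^0)\qquad\text{once }\ j+1\ge2\sqrt{\kappa\|P\|}.$$

For the solver (2.1), this costs $O(1+\kappa/m)$ products, once. For $m=1$ and $m=\lfloor\varrho\rfloor$, this does not exceed the order of our bounds for a single halving.

## 4 Lower bounds on every instance

### 4.1 The halving time

The exact ADMM has two kinds of slow starts. One lies where the objective grows slowly. The other has the correct primal variable, but a multiplier error along large singular directions.

**Theorem 4.1.** *For every instance of (1.1), all $\beta,R>0$ and every $s$ satisfying (1.5),*

$$N_{\rm ex}\ge\frac\beta{4\mu}\qquad\text{and}\qquad N_{\rm ex}\ge\frac12\Big(1+\frac{\sigma_{s+1}^2}\beta\Big)=\frac\kappa{2\varrho^2}.$$

*Proof.* We may assume $N:=N_{\rm ex}<\infty$. Let $a$ satisfy $0<r:=\operatorname{dist}(a,X^\star)\le R$, and start at $\zeta^0=a$. By (3.3), convexity and $\phi,\psi\ge0$,

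$$\|\zeta^{k+1}-a\|^2\le\|\zeta^k-a\|^2+2(F(a)-F^\star).$$

Since $d_N\le r/2$, we have $r^2/4\le\|\zeta^N-a\|^2\le2N(F(a)-F^\star)$. Taking the infimum over $a$ gives $\mu\ge1/(4N)$.

The second bound is trivial if $\sigma_{s+1}=0$. Otherwise, $\mathcal V$ contains a nonzero vector $w$ in the span of the first $s+1$ right singular vectors. Scale it so that (1.5) holds and $\|w\|\le R$, and start at $\zeta^0=x^\star+w$. The vector $w$ lies in the range of $Q^T$, and $Q$ is constant on $X^\star$. Hence $w\perp X^\star-x^\star$ and $d_0=\|w\|$.

By (1.5), $y^0=x^\star$ and $w^0=w$. So (3.1) gives

$$\zeta^1-\zeta^0=x^1-x^\star=-(I+Q^TQ)^{-1}w.$$

This step has length at most $\|w\|/(1+\sigma_{s+1}^2)$. Later steps are no longer, because $\mathcal T$ is nonexpansive. The first $N$ steps must cover a distance of at least $\|w\|/2$, which proves the bound. □

Combining Theorems 3.3 and 4.1 gives the first comparison.

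**Corollary 4.2.** *On every instance of (1.1), $N_1\le128(2\varrho^2+4)N_{\rm ex}\le768\varrho^2N_{\rm ex}$.*

### 4.2 The asymptotic rate

One might suspect that these slow starts are exceptional, or that their effect is transient. For nondegenerate LASSO problems we can rule this out, up to the same factor $\varrho^2$.

**Proposition 4.3.** *Consider a LASSO problem with a unique solution whose support is $S$, where $1\le s<n$. For all sufficiently small $R$, $\mu$ is the smallest eigenvalue of $Q_S^TQ_S$. Suppose that $\Theta:=\kappa+\beta/\mu\ge10\varrho^2$. Then, for almost every $z^0$ near the fixed point, there is $c>0$ such that the exact ADMM satisfies*

$$d(z^k)\ge c\exp(-10\varrho^2k/\Theta)\qquad\text{for all }k.$$

*Proof.* Let $\mu_S$ be that eigenvalue, and let $u$ be a unit eigenvector, extended by zeros. For small $\alpha$ we have $F(x^\star+\alpha u)-F^\star=\mu_S\alpha^2/2$. Thus $\mu\le\mu_S$, and $\mu_S>0$ by uniqueness. With $\gamma=\tau-\|\lambda^\star_{S^c}\|_\infty>0$,

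$$F(x^\star+\xi)-F^\star\ge\tfrac12\mu_S\|\xi_S\|^2-\sigma_1^2\|\xi\|\,\|\xi_{S^c}\|+\gamma\|\xi_{S^c}\|.$$

This is at least $\mu_S\|\xi\|^2/2$ for small $\xi$, so $\mu=\mu_S$.

In a small invariant ball around the fixed point, $y^k-x^\star$ and $w^k$ are the parts of $\zeta^k-x^\star$ on $S$ and on $S^c$. So the error evolves linearly. Define

$$H(t)=Q^TQ-\operatorname{diag}(tI_S,\ t^{-1}I_{S^c}).$$

If $H(t)\xi=0$ with $\xi\neq0$, then (3.1) shows that the error $(1+t)(\xi_S,-\xi_{S^c}/t)$ is mapped to $(\xi_S,-\xi_{S^c}/t)$. Hence $1/(1+t)$ is an eigenvalue of the error map.

For small $t>0$, $H(t)$ is positive definite on $\mathbb R^S$ and negative definite on $\mathbb R^{S^c}$. So its $s$-th largest eigenvalue is positive and its $(s+1)$-th is negative. We distinguish two cases.

*Case $1/\mu\ge4\kappa$.* For $\xi\in\mathbb R^{S^c}$ we have $\|Q(\alpha u+\xi)\|^2\le2\mu\alpha^2+2\sigma_1^2\|\xi\|^2$. Thus $H(2\mu)$ is negative semidefinite on a subspace of dimension $n-s+1$, and its $s$-th eigenvalue is nonpositive. By continuity, $H(t)$ is singular for some $0<t\le2\mu\le5/(2\Theta)$.

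*Case $1/\mu<4\kappa$.* Then $1+\sigma_{s+1}^2=\kappa/\varrho^2>\Theta/(5\varrho^2)\ge2$. At $t_0=\sigma_{s+1}^{-2}<1$ we have $H(t_0)\succeq Q^TQ-\sigma_{s+1}^2I$, so its $(s+1)$-th eigenvalue is nonnegative. Hence $H(t)$ is singular for some $0<t\le t_0\le10\varrho^2/\Theta$.

In both cases the error map has a real eigenvalue $1/(1+t)\ge\exp(-10\varrho^2/\Theta)$. The claim holds for every initial error that is not orthogonal to a corresponding left eigenvector. □

**Remark 4.4.** When $\varrho$ is large, either side of (1.6) can give the true order. The instances of Theorem 5.3 attain the lower bound. For the upper bound, take $Q=(1,\frac12,\dots,\frac12)\in\mathbb R^{1\times n}$ with $n\ge3$, $q=2$, $\tau=\beta=1$ and small $R$. Put $\nu=(n-1)/4$. Then $s=\mu=1$ and $\kappa=\varrho^2=2+\nu$. The matrix $H(t)$ is singular at the complex roots of $\nu t^2-t+1=0$, which satisfy $|1+t|^2=1+2/\nu$. Hence $N_{\rm ex}\ge(\kappa-2)\ln2$.

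## 5 Safe-guard numbers for the inner iterations

We now reduce the factor $\varrho^2$ of Corollary 4.2 to $\varrho$, and show that this cannot be improved.

### 5.1 Sufficient numbers of inner steps

The Woodbury form has a special property: its residual acts as a perturbation of the data $q$. By (3.5), the effect of such a perturbation grows only like the square root of the number of iterations. This leads to an error bound in which the outer and inner contributions add.

**Proposition 5.1.** *Suppose that $N_{\rm ex}<\infty$ and $\tilde d(z,\eta)\le R$. Let $\tilde z$ be the lifted state of Lemma 2.2. Then*

$$\tilde d(z,\eta)\le\big(8N_{\rm ex}+2\|P\|\big)\,\|\tilde z-\tilde{\mathcal T}\tilde z\|. \tag{5.1}$$

*Proof.* Write $N=N_{\rm ex}$, $\vartheta=\|P\|$, $\tilde d=\tilde d(z,\eta)$ and $\omega=\|\tilde z-\tilde{\mathcal T}\tilde z\|$. Let $(z^+,\eta^+,x^+)$ be the result of one step of Algorithm 1. The final residual of the linear system is

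$$e:=Qx^+-\eta^+=P(\eta^+-\eta),\qquad\text{so}\qquad\|e\|\le\sqrt\vartheta\,\|W(\eta^+-\eta)\|\le\sqrt\vartheta\,\omega.$$

Step 3 reads $x^+=y+\lambda-Q^T(Qx^+-q-e)$. Therefore $z^+=\mathcal T_{q+e}(z)$.

Keep $e$ fixed, and compare $N$ exact iterations from $z$ for the data $q+e$ and $q$. By Lemma 3.1,

$$\|\mathcal T_{q+e}^Nz-z\|\le N\omega,\qquad\|\mathcal T_{q+e}^Nz-\mathcal T_q^Nz\|\le\sqrt{N\vartheta/2}\ \omega.$$

Since $d(\mathcal T_q^Nz)\le d(z)/2$, the triangle inequality gives

$$d(z)\le\big(2N+\sqrt{2N\vartheta}\big)\omega\le(3N+\vartheta/2)\,\omega. \tag{5.2}$$

Next, apply (3.4) to the lifted problem, at $\tilde z$ and its nearest fixed point. The lifted system is solved exactly, so $\tilde Q\tilde x^+=\eta^+$. We obtain $\|\eta^+-\eta^\star\|^2\le\omega\tilde d$. Thus

$$\|W(\eta-\eta^\star)\|\le\omega+\sqrt{\vartheta\omega\tilde d}\le(1+\vartheta/2)\omega+\tilde d/2.$$

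Adding (5.2) gives $\tilde d\le(3N+1+\vartheta)\omega+\tilde d/2$. This implies (5.1), because $N\ge1$. □

To exploit an error bound we use Halpern anchoring, as is done for linear programming in [18].

---

**Algorithm 2** Anchored version of Algorithm 1

For $k=0,1,\dots$, apply one step of Algorithm 1 to $(z^k,\eta^k)$, obtaining $(z^+,\eta^+)$, and set

$$(z^{k+1},\eta^{k+1})=\frac1{k+2}(z^0,\eta^0)+\frac{k+1}{k+2}(z^+,\eta^+).$$

---

**Theorem 5.2.** *Consider any instance of (1.1) with $N_{\rm ex}<\infty$, and let $\tilde d(z^0,\eta^0)\le R$. Then Algorithm 2 satisfies*

$$\tilde d(z^k,\eta^k)\le\frac{16N_{\rm ex}+4\|P\|}{k+1}\ \tilde d(z^0,\eta^0). \tag{5.3}$$

*In particular:*

*(1) With $m\ge\lfloor\varrho\rfloor$ inner steps (2.1), $\tilde d$ is halved after $192N_{\rm ex}$ iterations.*

*(2) Let $u_i$ be the left singular vectors of $Q$. With one inner step and*

$$M=\Big(1+\frac{\sigma_{s+1}^2}\beta\Big)I+\sum_{i\le\min\{s,p\}}\frac{\sigma_i^2-\sigma_{s+1}^2}\beta\,u_iu_i^T,$$

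*$\tilde d$ is halved after $48N_{\rm ex}$ iterations.*

*Proof.* The lifted state is an affine function of $(z,\eta)$. So Algorithm 2 is the iteration $\tilde z^{k+1}=\frac1{k+2}\tilde z^0+\frac{k+1}{k+2}\tilde{\mathcal T}\tilde z^k$. For this iteration, with any nonexpansive map and any fixed point $\tilde z^\star$, Lieder [16] proved

$$\|\tilde z^k-\tilde{\mathcal T}\tilde z^k\|\le\frac{2\|\tilde z^0-\tilde z^\star\|}{k+1}. \tag{5.4}$$

Take $\tilde z^\star$ nearest to $\tilde z^0$. By induction, $\|\tilde z^k-\tilde z^\star\|\le\|\tilde z^0-\tilde z^\star\|\le R$. Hence (5.1) applies to every iterate and gives (5.3).

In case (1), $m+1>\varrho$. Lemma 2.1 and Theorem 4.1 give $\|P\|\le\pi^2\kappa/\varrho^2\le20N_{\rm ex}$. In case (2), $0\preceq P\preceq\sigma_{s+1}^2I$, so $\|P\|\le2N_{\rm ex}$ by Theorem 4.1. □

Take $m=\lfloor\varrho\rfloor$ and restart every $192N_{\rm ex}$ iterations. Then the relative accuracy $\varepsilon\le1/2$ is reached with

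$$O\big(\varrho N_{\rm ex}\log(1/\varepsilon)\big) \tag{5.5}$$

products with $Q$ and $Q^T$. If $N_{\rm ex}$ is unknown, one can restart whenever $\|\tilde z-\tilde{\mathcal T}\tilde z\|$ has halved. By (5.1) and (5.4), this happens within the same number of iterations. Underestimating $\varrho$ affects only the speed, since (5.3) holds for every $m\ge1$.

### 5.2 Optimality

We embed the classical resisting-oracle construction for linear equations [20] in a LASSO problem on which the exact ADMM is fast. Lower bounds for randomized linear solvers are given in [9]; here we treat deterministic algorithms.

**Theorem 5.3.** *Let $\varrho\ge1$, and let $N\ge4$ and $J\ge0$ be integers. Consider a deterministic algorithm that accesses $Q$ only through at most $J$ products with $Q$ or $Q^T$. There are a LASSO problem with a unique solution $x^\star$ and a start $z^0$, given to the algorithm, with the following properties for $\beta=1$ and $R=2$:*

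*(1) $d(z^0)=1$, $s=4J+5$, the spectral ratio equals $\varrho$, and $N/2\le N_{\rm ex}\le N$.*

*(2) The output $\hat x$ satisfies $\|\hat x-x^\star\|\ge2^{-1/2}\exp\big(-8(J+1)/(\varrho N)\big)$.*

*Proof.* Put $\sigma=(\varrho^2N-1)^{1/2}$. Define $a,b$ by $a+b=\sigma$ and $a-b=N^{-1/2}$, and let $r=b/a$. Let $\mathbf 1\in\mathbb R^s$ be the all-ones vector. Let $u_1,\dots,u_{s-1}$ be an orthonormal basis of $\mathbf 1^\perp$, to be chosen later, and put $u_s=0$. Define

$$Q_1\mathbf 1=\sigma\mathbf 1,\qquad Q_1u_i=au_i-bu_{i+1},\qquad Q=\operatorname{diag}\big(Q_1,\sqrt{N-1}\,I_{s+1}\big).$$

The $s$ singular values of $Q_1$ lie in $[N^{-1/2},\sigma]$. Hence $\sigma_1=\sigma$ and $\sigma_{s+1}^2=N-1$, so the spectral ratio is $\varrho$.

Let $\xi=\gamma\sum_{i<s}r^{i-1}u_i$, with $\gamma>0$ chosen so that $\|\xi\|=1$. Then $Q_1\xi=a\gamma u_1$. Set

$$\tau=2,\qquad q=\big((4\sigma+2/\sigma)\mathbf 1+a\gamma u_1,\ 0\big),\qquad z^0=(6\cdot\mathbf 1,\ 0).$$

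The optimality conditions give $x^\star=(4\cdot\mathbf 1+\xi,0)$ and $\lambda^\star=(-2\cdot\mathbf 1,0)$. So $S$ is the first block, $z^\star=(6\cdot\mathbf 1+\xi,0)$ and $d(z^0)=1$.

Within distance $2$ of $z^\star$, soft thresholding is a translation on the first block and zero on the second. The exact ADMM therefore multiplies the two blocks of the error by $(I+Q_1^TQ_1)^{-1}$ and by $1-1/N$. Both have norm at most $(1+1/N)^{-1}$, so $N_{\rm ex}\le N$. Theorem 4.1 gives $N_{\rm ex}\ge N/2$.

It remains to choose the basis. Fix $u_1$ in advance, which fixes $q$. When the algorithm asks for its $j$-th product, project the first block of the query onto $\mathbf 1^\perp$. Choose $u_{2j}$ so that this projection lies in $\operatorname{span}\{u_1,\dots,u_{2j}\}$, and then choose any further orthonormal vector $u_{2j+1}$. The answer is determined by the vectors chosen so far. Choose $u_{2J+2}$ in the same way for the output, and complete the basis. Since $s-1=2(2J+2)$,

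$$\|\hat x-x^\star\|^2\ge\sum_{i>2J+2}\langle\xi,u_i\rangle^2=\frac{r^{4J+4}}{1+r^{4J+4}}\ge\tfrac12r^{4J+4}.$$

Finally, $r=(\chi-1)/(\chi+1)$ with $\chi=\sigma\sqrt N\ge\varrho N-1$. Hence $\ln(1/r)\le2/(\chi-1)\le4/(\varrho N)$. □

Thus (5.5) has the optimal order. For large $\varrho$, about $s/4$ products do not even halve the error. So a guarantee like Theorem 5.2(2) requires order $s$ products of preprocessing in the worst case. Appending zero columns gives the same conclusions with $p\ll n$.

## 6 Big datasets

### 6.1 LASSO

Suppose that, for some integer $\ell\ge1$, the matrix $Q$ has the restricted isometry property

$$\tfrac12\|x\|\le\|Qx\|\le2\|x\|\quad\text{whenever $x$ has at most $2\ell$ nonzero entries}. \tag{6.1}$$

**Corollary 6.1.** *Assume (6.1) and $8\|q\|/\sqrt\ell\le\tau<\|Q^Tq\|_\infty$, and let $R=\tau\sqrt\ell$. Then $s<\ell$ and $1/16\le\mu\le4$. Consequently, for every $\beta>0$,*

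$$N_{\rm ex}\ge\max\Big\{\frac\beta{16},\frac{\sigma_\ell^2}{2\beta}\Big\},\qquad\max\{N_{\rm ex},N_1\}\le128\Big(1+16\beta+\frac{\sigma_1^2}\beta\Big).$$

*If $\beta\ge\sigma_1$, the start $(z^0,\eta^0)=(0,q)$ of the one-step ADMM satisfies $\tilde d\le R$.*

*Proof.* From $F(x^\star)\le F(0)$ we get $\|\eta^\star-q\|\le\|q\|\le R/8$. Let $E=\{i:|\lambda_i^\star|>\tau/2\}\supseteq S$. If $E$ contained $\ell$ indices, (6.1) would give $\tau\sqrt\ell/2<2\|q\|$, a contradiction. So $s\le|E|<\ell$.

For any $\xi$, put $b=\|\xi_{E^c}\|_1/\sqrt\ell$. Then

$$F(x^\star+\xi)-F^\star\ge\tfrac12\|Q\xi\|^2+\tfrac12Rb.$$

We use the usual block decomposition [13]. Sort the entries of $\xi_{E^c}$ by decreasing magnitude into blocks of size $\ell$. The norms of all blocks after the first sum to at most $b$. The rest of $\xi$ has at most $2\ell$ nonzero entries, so its norm is at most $2(\|Q\xi\|+2b)$. Thus $\|\xi\|\le2\|Q\xi\|+5b$, and

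$$F(x^\star+\xi)-F^\star\ge\min\{\|\xi\|^2/32,\ R\|\xi\|/20\}. \tag{6.2}$$

This proves uniqueness and $\mu\ge1/16$. Since $\tau<\|Q^Tq\|_\infty$, we have $x^\star\ne0$, and a small move along an active coordinate shows $\mu\le4$. The two bounds follow from Theorems 3.3 and 4.1.

Finally, $F(0)-F^\star\le R^2/128$, so (6.2) gives $\|x^\star\|\le R/2$. For the one-step ADMM, $\|P\|\le\sigma_1^2/\beta$. If $\beta\ge\sigma_1$, then $\tilde d(0,q)\le\|x^\star\|+2\sigma_1\|q\|/\beta\le R$. □

Let $Q$ have independent $\mathcal N(0,1/p)$ entries, with $n\ge4p$. For absolute constants $c,C>0$, the following holds with probability at least $1-Ce^{-cp}$: (6.1) is valid for all $\ell\le cp/\log(n/p)$, and all $p$ singular values lie in $[\frac14\sqrt{n/p},\,2\sqrt{n/p}]$ [13, Chapter 9]. On this event, for all $q$ and $\tau$ as in Corollary 6.1 and all $\beta>0$,

$$N_{\rm ex}\asymp\beta+\frac n{p\beta},\qquad N_1=O(N_{\rm ex}),$$

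with absolute constants. The best fixed penalty has the order $\sqrt{n/p}$, and so does the best halving time. Exact solves gain at most a constant factor over one Richardson step.

### 6.2 Distributed LASSO

The consensus formulation of $\sum_i\frac12\|Q_ix-q_i\|^2+\tau\|x\|_1$ used in [25] is also of the form (1.1). Take $Q=\operatorname{diag}(Q_1,Q_2,\dots)$. Let $g(y_1,y_2,\dots)=\tau\|y_1\|_1$ if all $y_i$ agree, and $+\infty$ otherwise. The steps (2.1) are then local to the agents.

Membership in $\partial g$ depends only on the sum of the blocks. Hence (1.5) holds with $\mathcal V=\{w:(\sum_iw_i)_S=0\}$, where $S$ is the active set of the pooled LASSO problem. So $s$ does not grow with the number of agents, while the singular values of $Q$ are those of all the $Q_i$ together.

In particular, suppose that more than $s$ agents satisfy $\|Q_i\|\ge\frac12\max_j\|Q_j\|$. Then $\varrho\le2$. By Corollary 4.2, one local step per communication round matches the exact consensus ADMM up to an absolute constant, however ill-conditioned the local systems are.

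## 7 Conclusions

For the model (1.1), we have determined the halving time of the exact ADMM on every instance up to a factor of order $\varrho^2$. One inner step attains the same upper bound. With anchoring, $\lfloor\varrho\rfloor$ inner steps match the exact halving time up to an absolute constant, and the resulting number of products has the optimal worst-case order among deterministic methods.

The results concern a fixed penalty, the constraint $x=y$ and exact arithmetic, and the constants are not optimized. The comparisons use the worst start within a given distance, not individual trajectories. The inner solvers are linear, so nothing is claimed about a fixed number of CG steps.

## References

[1] M. M. Alves, D. A. Lorenz, and E. Naldi. A general framework for inexact splitting algorithms with relative errors and applications to Chambolle–Pock and Davis–Yin methods. arXiv:2407.05893, 2024.

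[2] J.-F. Aujol, C. Dossal, H. Labarrière, and A. Rondepierre. Heavy ball momentum for non-strongly convex optimization. Preprint, 2024.

[3] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2, 2009.

[4] D. Boley. Local linear convergence of the alternating direction method of multipliers on quadratic or linear programs. *SIAM Journal on Optimization*, 23, 2013.

[5] J. Bolte, T. P. Nguyen, J. Peypouquet, and B. W. Suter. From error bounds to the complexity of first-order descent methods for convex functions. *Mathematical Programming*, 165, 2017.

[6] K. Bredies and H. Sun. Preconditioned Douglas–Rachford splitting methods for convex-concave saddle-point problems. *SIAM Journal on Numerical Analysis*, 53, 2015.

[7] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *Journal of Mathematical Imaging and Vision*, 40, 2011.

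[8] L. Demanet and X. Zhang. Eventual linear convergence of the Douglas–Rachford iteration for basis pursuit. *Mathematics of Computation*, 85, 2016.

[9] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[10] J. Eckstein and D. P. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Mathematical Programming*, 55, 1992.

[11] J. Eckstein and W. Yao. Relative-error approximate versions of Douglas–Rachford splitting and special cases of the ADMM. *Mathematical Programming*, 170, 2018.

[12] O. Fercoq. Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient. *Open Journal of Mathematical Optimization*, 4, 2023.

[13] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[14] P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Transactions on Automatic Control*, 62, 2017.

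[15] D. Han, D. Sun, and L. Zhang. Linear rate convergence of the alternating direction method of multipliers for convex composite programming. *Mathematics of Operations Research*, 43, 2018.

[16] F. Lieder. On the convergence rate of the Halpern-iteration. *Optimization Letters*, 15, 2021.

[17] Y. Liu, Y. Xu, and W. Yin. Acceleration of primal-dual methods by preconditioning and simple subproblem procedures. arXiv:1811.08937, 2018.

[18] H. Lu and J. Yang. Restarted Halpern PDHG for linear programming. Preprint, 2024.

[19] I. Necoara, Yu. Nesterov, and F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. *Mathematical Programming*, 175, 2019.

[20] A. S. Nemirovsky. Information-based complexity of linear operator equations. *Journal of Complexity*, 8, 1992.

[21] R. Nishihara, L. Lessard, B. Recht, A. Packard, and M. I. Jordan. A general analysis of the convergence of ADMM. arXiv:1502.02009, 2015.

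[22] D. O'Connor and L. Vandenberghe. On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting. *Mathematical Programming*, 179, 2020.

[23] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *International Conference on Machine Learning*, 2013.

[24] X. Yuan, S. Zeng, and J. Zhang. Discerning the linear convergence of ADMM for structured convex optimization through the lens of variational analysis. *Journal of Machine Learning Research*, 21, 2020.

[25] H. Yue, Q. Yang, X. Wang, and X. Yuan. Implementing the ADMM to big datasets: A case study of LASSO. Preprint, August 2017.

[26] M. Zamani, H. Abbaszadehpeivasti, and E. de Klerk. The exact worst-case convergence rate of the alternating direction method of multipliers. arXiv:2206.09865, 2022.

[27] S. Zhao, Z. Frangella, and M. Udell. NysADMM: Faster composite convex optimization via low-rank approximation. arXiv:2202.11599, 2022.
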